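# Minimax Regret of Adaptive Partitioning for Controlled Diffusions: Moments, Time Steps and Degenerate Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider episodic reinforcement learning for a time-discretized controlled diffusion on $\mathbb R^{d_S}$ with unknown Lipschitz drift and volatility, rewards of growth order $m+1$, and an initial law with $p$ finite moments. Jin, Xu and Yang proved a regret bound that requires ellipticity and large $p$, and that reaches the bounded-state exponent only as $p\to\infty$. We determine the minimax regret for every $p>m$, without ellipticity. For $K\ge H$ episodes of $H\ge2$ steps over a fixed physical horizon, it equals $H^{1+\alpha}K^{1-\alpha}$ up to one logarithm, where
$$\alpha=\min\Big\{\frac1{d+2},\ \frac{p-m}{p+d_S+2}\Big\}$$
and $d$ is the state–action dimension. The algorithm does not know $p$. It also adapts to a zooming dimension $z$, which replaces $d$ in the exponent of $K$, again optimally.

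## 1. Introduction

Controlled diffusions are a standard model for portfolio choice, order execution and queues in heavy traffic. When their coefficients are unknown, they must be learned while the system is operated. Three features separate such problems from those usually studied in reinforcement learning (RL). The state is unbounded, and both rewards and noise grow with it. The action affects the volatility, which may vanish, as it does for an investor who holds no risky asset. Finally, the number of steps grows as the time grid is refined.

On bounded spaces, adaptive partitioning achieves regret $\tilde O(K^{(z+1)/(z+2)})$ in $K$ episodes, where $z$ is a zooming dimension [4, 11]. Jin, Xu and Yang [7] carried the method over to unbounded diffusions. With $z=z_{\max,c}$ denoting their zooming dimension, their main theorem gives regret $\tilde O(K^{1-\alpha_0})$, where
$$\alpha_0=\frac{p^2-(m+1)^2(z+2)-(m+1)(2d_S+2m+4)}{p(p+m+1)(z+2)+p(2d_S+2m+4)}<\frac1{z+2}.$$
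It assumes uniform ellipticity and
$$p^2>(m+1)^2(d+2)+(m+1)(2d_S+2m+4).\tag{1.1}$$
Their algorithm is tuned with $p$ and $z$, the dependence of the constants on $H$ is left implicit, and no lower bound is given. This leaves the following question.

> *What is the exact price of unbounded states and fine time steps when a diffusion is learned and controlled at the same time?*

### 1.1 Our work and contributions

We give an algorithm with regret $\tilde O(K^{1-\alpha})$ for every $p>m$, where
$$\alpha=\min\Big\{\frac1{z+2},\ \frac{p-m}{p+d_S+2}\Big\}.\tag{1.2}$$
We also prove that this exponent is optimal (Theorems 5.7 and 5.9). The result improves on [7] in four ways.

1. **Moments.** The bounded-state exponent is attainable exactly when $p\ge p_*:=\frac{m(z+2)+d_S+2}{z+1}$. This includes the whole range (1.1).
2. **Time steps.** At a fixed physical horizon, the minimax regret is $\tilde\Theta(H^{1+\alpha}K^{1-\alpha})$ whenever $z>d/2$, and in particular in the worst case $z=d$. For time-homogeneous coefficients it is $\tilde\Theta(HK^{1-\alpha})$. Confidence $1-\delta$ costs a further $\tilde\Theta(H(K/\delta)^{m/p})$.
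3. **Assumptions.** The volatility may be controlled and degenerate. The algorithm knows neither $p$ nor $z$, and it has a guarantee for arbitrary initial states (Theorem 5.6).
4. **Zooming.** The dimension $z_{\max,c}$ of [7] is never below $d$ (Remark 5.4). Ours can be as small as $d_S$.

The main difficulty is the volatility. An error $r$ in it moves the next state by $r\sqrt\Delta$, where $\Delta$ is the time step, so summing one-step errors loses a factor $\sqrt H$. Coupling two models through the same noise recovers this factor for Lipschitz policies, but greedy policies are discontinuous. We therefore plan against the *worst* transition in each confidence set, and restore optimism by one terminal bonus, the square root of the accumulated squared uncertainty.

The results are statistical: we assume that the dynamic program (3.2) is solved exactly and do not study its cost. For $z\le d/2$ our bounds match in $K$ but not in $H$.

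### 1.2 Closely related literature

**Adaptive partitions and zooming.** Zooming originates in Lipschitz bandits [8, 12] and was extended to RL in [4, 11]. The model, and the idea of estimating drift and covariance block by block, come from [7]. Splitting a cell after a fixed quota of samples appears in [9]. Clipping is due to [10], and we use it in a self-bounding form similar to [16]. Our lower bound builds on the hidden-arm constructions of [2, 12].

**Unbounded contexts.** Zhao et al. [14] found minimax rates, including a tail-dominated regime, for contextual bandits with heavy-tailed contexts. They have finitely many arms, bounded gaps and no dynamics.

**Fine time steps.** The coupling analyses in [13, 15] assume Lipschitz policies and a known or zero diffusion coefficient. Blanchet, Hao and Xu [3] obtain nearly logarithmic regret uniformly in the time step, for parametric drift and constant covariance under curvature conditions. None of these covers the class studied here. Our planner is a robust dynamic program in the sense of [5]. Its analysis is a discrete analogue of the doubling of variables used for continuous dependence of viscosity solutions [6].

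Section 2 states the problem, Section 3 the algorithm and Section 4 the concentration bound. Section 5 contains the upper and lower bounds. Technical proofs are in the appendices.

## 2. Mathematical set-up

Let $\mathcal A\subset\mathbb R^{d_A}$ be a closed cube centered at zero with diameter $2\bar a$. Here $d_S,d_A\ge1$ and $d=d_S+d_A$. Vectors carry the Euclidean norm and matrices the Frobenius norm. Write $\langle x\rangle=(1+\|x\|^2)^{1/2}$ and $\mathbb D=\{1,2,4,\dots\}$.

Given a physical horizon $T$ and $\Delta=T/H$, the state follows
$$X_{h+1}=X_h+\mu_h(X_h,A_h)\Delta+\sigma_h(X_h,A_h)G_h\sqrt\Delta,\qquad h=1,\dots,H,\tag{2.1}$$
with independent $G_h\sim\mathcal N(0,I_{d_S})$. After choosing $A_h$, the learner sees $X_{h+1}$ and a reward $R_h$ with conditional mean $\bar R_h(X_h,A_h)$. The model of [7] stops at $X_H$, which corresponds to $\mu_H=\sigma_H=0$.

For a known divisor $N$ of $H$, we cut the steps into $N$ consecutive *periods* of equal length, and assume that $(\mu_h,\sigma_h,\bar R_h)$ does not change within a period. The choice $N=H$ imposes nothing and is the setting of [7]. The choice $N=1$ is the time-homogeneous case.

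### 2.1 Value functions and evaluation criterion

Put $V^*_{H+1}=0$ and
$$Q_h^*(x,a)=\bar R_h(x,a)+\mathbb E[V^*_{h+1}(X_{h+1})\mid X_h=x,A_h=a],\qquad V_h^*(x)=\max_aQ_h^*(x,a).$$
Let $\mathrm{Gap}_h(x,a)=V_h^*(x)-Q^*_h(x,a)$. Under the assumptions below, these functions are continuous with polynomial growth, and a Borel maximizer exists.

Call a control *adapted* if $(X_h,A_h)$ is adapted to a filtration $(\mathcal F_h)$ such that $G_h$ is $\mathcal F_{h+1}$-measurable and independent of $\mathcal F_h$. For such a control started from $X_h=x$, telescoping gives
$$V_h^*(x)-\mathbb E\sum_{j=h}^H\bar R_j(X_j,A_j)=\mathbb E\sum_{j=h}^H\mathrm{Gap}_j(X_j,A_j).\tag{2.2}$$

A *policy* $\pi$ chooses $A_h$ from $X_1,\dots,X_h$ and an independent random seed. Its expected total reward from $x$ is $V_1^\pi(x)$. In episode $k$ the learner uses a policy $\pi_k$ computed from earlier episodes, and
$$\mathrm{reg}_k=V_1^*(X_1^k)-V_1^{\pi_k}(X_1^k),\qquad \mathrm{Regret}(K)=\sum_{k=1}^K\mathrm{reg}_k .$$
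We write $\mathbb E_k$ for expectation over episode $k$ given the earlier episodes, $\pi_k$ and $X_1^k$.

### 2.2 Standing assumptions

**Assumption 2.1 (Dynamics).** For all $h$, we have $\|\mu_h(0,0)\|+\|\sigma_h(0,0)\|\le L$ and
$$\|\mu_h(x,a)-\mu_h(y,a')\|+\|\sigma_h(x,a)-\sigma_h(y,a')\|\le L(\|x-y\|+\|a-a'\|).$$

**Assumption 2.2 (Rewards).** For an integer $m\ge0$ and all $h$, we have $|\bar R_h(0,0)|\le L$ and
$$|\bar R_h(x,a)-\bar R_h(y,a')|\le L(1+\|x\|^m+\|y\|^m)(\|x-y\|+\|a-a'\|).$$
Given the past and $(X_h,A_h)$, the reward noise is sub-Gaussian with variance proxy $\theta$.

**Assumption 2.3 (Initial law).** The initial states are i.i.d., each independent of the past, and $\mathbb E\langle X_1\rangle^p\le M_p$ for some real $p>m$.

Assumptions 2.1 and 2.2 are always in force. The constants $C$ and $c$ depend only on $d_S,d_A,\bar a,L,m,\theta,T$ and, in statements that involve them, on $p,M_p,z,\tau$. They never depend on $H,K,N$ or $\delta$.

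### 2.3 Properties of the dynamics and value functions

We measure the distance between states by
$$\Psi(x,y)=(1+\|x\|^2+\|y\|^2)^m\|x-y\|^2 .$$
Assumption 2.2 gives
$$|\bar R_h(x,a)-\bar R_h(y,a)|\le3L\sqrt{\Psi(x,y)}.\tag{2.3}$$

**Lemma 2.4.** Let $\ell>0$ and $0\le w\le\langle x\rangle$. Let vectors $b,b'$ and square matrices $S,S'$ satisfy
$$\|b'\|+\|S'\|\le\ell\langle y\rangle,\qquad\|b-b'\|+\|S-S'\|\le\ell(\|x-y\|+w).$$
With one standard Gaussian vector $G$, put $x^+=x+b\Delta+SG\sqrt\Delta$ and $y^+=y+b'\Delta+S'G\sqrt\Delta$. Then
$$\mathbb E\Psi(x^+,y^+)\le\Big(1+\frac{C_\ell}H\Big)\Psi(x,y)+\frac{C_\ell}H\langle x\rangle^{2m}w^2 .$$

**Proposition 2.5.** For every adapted control started from $X_h=x$, every $j\ge h$ and every $q>0$, we have $\mathbb E\langle X_j\rangle^q\le C_q\langle x\rangle^q$. Moreover, both sides of (2.2) are at most $CH\langle x\rangle^m$.

Appendix A proves both statements. Thus, although values grow with order $m+1$, the loss of any policy grows only with order $m$.

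## 3. Algorithm design

The algorithm uses $K$, a confidence parameter $\delta\in(0,1)$, and the constants of Assumptions 2.1 and 2.2. Put
$$\iota=\big\lceil\log\big(2(d_S+1)^2HK/\delta\big)\big\rceil .$$

**Initial partition.** We do not truncate the state space. Instead we cover it by the shells
$$\mathcal S_1=[-2,2]^{d_S},\qquad\mathcal S_\rho=[-2\rho,2\rho]^{d_S}\setminus(-\rho,\rho)^{d_S}\quad(\rho=2,4,\dots).$$
Each $\mathcal S_\rho$ is tiled by at most $4^{d_S}$ closed cubes of side $\rho$. The product of such a cube with $\mathcal A$ is a *root block*, of *type* $(\rho,\rho)$.

**Splitting.** To split a block of type $(\rho,r)$, halve all its state sides and, if $r\le1$, all its action sides. The closed children have type $(\rho,r/2)$. A block $B$ of type $(\rho,r)$ thus has diameter at most $Cr$, and its states satisfy
$$r\le\rho\le\langle x\rangle\le3\sqrt{d_S}\,\rho.\tag{3.1}$$
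Its *width* and *quota* are
$$\omega(B)=\rho^mr,\qquad n(B)=\iota H\rho^2/r^2 .$$

**Confidence sets.** The transition law depends on $\sigma_h$ only through $\varsigma_h=(\sigma_h\sigma_h^\top)^{1/2}$. Each period has its own collection of *active* blocks, which covers $\mathbb R^{d_S}\times\mathcal A$. An active block of type $(\rho,r)$ carries estimates $\hat\mu(B),\hat\varsigma(B),\hat R(B)$ and the set
$$\mathcal C(B)=\{(b,S):\|b-\hat\mu(B)\|+\|S-\hat\varsigma(B)\|\le C_0r\},$$
with $C_0$ from Theorem 4.1.

**Planning.** Take $\ell=2C_0+L(2+\bar a)$ in Lemma 2.4, and put $\gamma=(9d_S)^mC_\ell$ and $\kappa=3L(1+\gamma)e^\gamma$. For $s\ge0$ define
$$\begin{aligned}
\overline V_{H+1}(x,s)&=\kappa H\sqrt s,\\
\overline Q_h(x,s,B)&=\hat R(B)+C_0\omega(B)+\inf_{(b,S)\in\mathcal C(B)}\mathbb E\,\overline V_{h+1}\Big(x+b\Delta+SG\sqrt\Delta,\ s+\frac{\omega(B)^2}H\Big),\\
\overline V_h(x,s)&=\max_B\overline Q_h(x,s,B).
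\end{aligned}\tag{3.2}$$
The maximum runs over the finitely many active blocks of the period of $h$ whose state cube contains $x$. Ties are broken in a fixed order.

By backward induction, each $\overline V_h$ has polynomial growth and is upper semicontinuous, jointly with the estimates. The induction uses Fatou's lemma and the fact that the blocks are closed and locally finite. Hence all the expectations are defined.

**Algorithm 1.**

1. In every period, activate all roots, with all estimates equal to zero.
2. For each episode $k=1,\dots,K$:
   - Compute (3.2) and set $s_1=0$.
   - For $h=1,\dots,H$, select a block $B_h$ attaining $\overline V_h(X_h,s_h)$ and play the center of its action cube. Store the sample in $B_h$ and set $s_{h+1}=s_h+\omega(B_h)^2/H$.
   - After the episode, replace each active block $B$ holding at least $n(B)$ samples by its children. They start with no samples and carry the estimates (4.1) computed from the first $n(B)$ samples of $B$.

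## 4. Concentration of the estimators

Let $(x_i,a_i,R_i,x_i^+)_{i\le n}$ be the samples used at a split. Put $y_i=(x_i^+-x_i)/\sqrt\Delta$, with average $\bar y$. The estimates are
$$\hat\mu=\frac{\bar y}{\sqrt\Delta},\qquad\hat\varsigma=\Big(\frac1n\sum_i(y_i-\bar y)(y_i-\bar y)^\top\Big)^{1/2},\qquad\hat R=\frac1n\sum_iR_i.\tag{4.1}$$

In [7], ellipticity is used to pass from covariances to their square roots. We use instead the Araki–Yamagami inequality [1, Theorem 1]. For real matrices of equal shape and $\mathfrak s(M)=(MM^\top)^{1/2}$, it states that
$$\|\mathfrak s(M)-\mathfrak s(M')\|\le\sqrt2\,\|M-M'\|.\tag{4.2}$$
In particular, $(\mu_h,\varsigma_h)$ is $\sqrt2L$-Lipschitz. Also $\|\varsigma_h\|=\|\sigma_h\|$.

**Theorem 4.1.** There is a constant $C_0\ge1$ such that, for any nonanticipating choice of initial states and blocks, the following event $\mathcal E$ has probability at least $1-\delta$. For every $h$, every block $B$ ever active in the period of $h$, and every $(x,a)\in B$,
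$$(\mu_h,\varsigma_h)(x,a)\in\mathcal C(B),\qquad|\bar R_h(x,a)-\hat R(B)|\le C_0\omega(B).$$

The proof is in Appendix B.

## 5. Regret analysis

### 5.1 Optimism of the value estimators

Let $L_{H+1}=0$ and $L_h=(1+\gamma/H)L_{h+1}+3L$. Then $L_h\le3LHe^\gamma$, so $(1+\gamma)L_h\le\kappa H$.

**Theorem 5.1.** On $\mathcal E$, in every episode and for all $h,x,y$ and $s\ge0$,
$$V_h^*(y)\le\overline V_h(x,s)+L_h\sqrt{s+\Psi(x,y)}-\kappa H\sqrt s.\tag{5.1}$$
In particular, $V_1^*(x)\le\overline V_1(x,0)$.

*Proof.* At $h=H+1$ both sides vanish. Assume (5.1) at $h+1$.

Let $a$ be optimal at $y$, and let $B$ be an active block of type $(\rho,r)$ containing $(x,a)$. Put $s'=s+\omega(B)^2/H$ and fix any $(b,S)\in\mathcal C(B)$. On $\mathcal E$, Lemma 2.4 applies with $(b',S')=(\mu_h,\varsigma_h)(y,a)$ and $w=r$. Together with (3.1), it gives
$$s'+\mathbb E\Psi(x^+,y^+)\le P+(1+\gamma)(s'-s),\qquad P:=\Big(1+\frac\gamma H\Big)(s+\Psi(x,y))\ge s .$$
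Concavity of the square root yields
$$\sqrt{P+(1+\gamma)(s'-s)}-\sqrt P\le\sqrt{s+(1+\gamma)(s'-s)}-\sqrt s\le(1+\gamma)(\sqrt{s'}-\sqrt s).$$
By the induction hypothesis and Jensen's inequality,
$$\mathbb EV^*_{h+1}(y^+)\le\mathbb E\overline V_{h+1}(x^+,s')+L_{h+1}\sqrt P+\kappa H(\sqrt{s'}-\sqrt s)-\kappa H\sqrt{s'} .$$
By (2.3),
$$\bar R_h(y,a)\le\hat R(B)+C_0\omega(B)+3L\sqrt{\Psi(x,y)}.$$
Add the last two inequalities. The left side is $V_h^*(y)$, which does not depend on $(b,S)$. Taking the infimum over $\mathcal C(B)$ and using $\overline Q_h(x,s,B)\le\overline V_h(x,s)$ proves (5.1). ∎

### 5.2 Clipping the trajectory bonus

Within an episode, write $\omega_h=\omega(B_h)$ and $\mathrm{Gap}_h=\mathrm{Gap}_h(X_h,A_h)$. Put $\Lambda=\kappa+2C_0$.

**Theorem 5.2.** On $\mathcal E$, for all $k$ and all $\epsilon>0$,
$$\mathrm{reg}_k\le\Lambda\,\mathbb E_k\Big[\Big(H\sum_h\omega_h^2\Big)^{1/2}\Big],\tag{5.2}$$
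$$\mathrm{reg}_k\le H\epsilon+\frac{\Lambda^2}\epsilon\,\mathbb E_k\sum_h\omega_h^2\,\mathbf 1\Big\{\mathrm{Gap}_h\le\omega_h\min\Big(2\Lambda\sqrt H,\frac{\Lambda^2\omega_h}\epsilon\Big)\Big\}.\tag{5.3}$$

*Proof.* The true coefficients at $(X_h,A_h)$ belong to $\mathcal C(B_h)$, so
$$\overline V_h(X_h,s_h)\le\bar R_h(X_h,A_h)+2C_0\omega_h+\mathbb E_k[\overline V_{h+1}(X_{h+1},s_{h+1})\mid X_1,\dots,X_h].$$
Sum over $h$ and use Theorem 5.1. Since $\sum_h\omega_h\le(H\sum_h\omega_h^2)^{1/2}=H\sqrt{s_{H+1}}$, we obtain (5.2).

Subtracting (2.2) from twice (5.2) gives
$$\mathrm{reg}_k\le\mathbb E_k\Big[2\Lambda\Big(H\sum_h\omega_h^2\Big)^{1/2}-\sum_h\mathrm{Gap}_h\Big].$$
Let $\mathcal H$ be the set of steps with $\mathrm{Gap}_h\le2\Lambda\sqrt H\omega_h$. By subadditivity of the square root, restricting both sums to $\mathcal H$ does not decrease the integrand. By the arithmetic–geometric mean inequality, the restricted integrand is at most
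$$H\epsilon+\sum_{h\in\mathcal H}\big(\Lambda^2\omega_h^2/\epsilon-\mathrm{Gap}_h\big).$$
Discarding the negative summands gives (5.3). ∎

### 5.3 Near-optimal sets and visit counts

**Definition 5.3.** Let $z\in[d_S,d]$ and $c_\star\ge1$. An instance is *$(z,c_\star)$-zooming* if, for every period $I$, $r\in(0,1]$ and $\rho\ge1$, the set
$$Z_I(r,\rho)=\Big\{(x,a):\|x\|_\infty\le\rho,\ \min_{h\in I}\mathrm{Gap}_h(x,a)\le\langle x\rangle^mr\Big\}$$
can be covered by at most $c_\star\rho^{d_S}r^{-z}$ balls of radius $r$.

Every instance is $(d,C)$-zooming. No exponent below $d_S$ is possible, because every state has an optimal action.

**Remark 5.4 (The dimension used in [7]).** The near-optimal set of [7] contains every $(x,a)$ with $\|x\|\le\rho$ and $\mathrm{Gap}_h(x,a)\le c'\langle x\rangle^{m+1}r$, where $c'>0$ does not depend on $r$ or $\rho$. By Proposition 2.5, it therefore contains $\{C'/r\le\|x\|\le\rho\}\times\mathcal A$ for some $C'$ independent of $r,\rho$. For $\rho\ge2C'/r$, its $r$-packing number is at least a constant times $\rho^{d_S}r^{-d}$. Their definition asks for the bound $c\rho^{d_S}r^{-z}$ for all small $r$ and all large $\rho$. Hence $z_{\max,c}\ge d$ for every instance.

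For $g\ge1$, define
$$\nu_k(\rho,r,g)=\mathbb E_k\,\#\{h:B_h\text{ has type }(\rho,r),\ \mathrm{Gap}_h\le g\omega_h\},\qquad\psi(r,g)=\begin{cases}r^{-z}g^{d-z},&r\le1,\\ r^{-1/2},&r>1.\end{cases}$$

**Lemma 5.5.** For a $(z,c_\star)$-zooming instance, with probability at least $1-\delta$, all types $(\rho,r)$ and all $g\in[1,2\Lambda\sqrt H]$ satisfy
$$\sum_{k=1}^K\nu_k(\rho,r,g)\le C\iota Hc_\star N\rho^{d_S+2}r^{-2}\psi(r,g).$$

The proof is in Appendix C.

### 5.4 Regret composition

Fix a $(z,c_\star)$-zooming instance and a number $\tau\ge0$ with $\tau>d/2-z$. Put
$$\bar N=c_\star H^\tau N .$$
When $z>d/2$ we take $\tau=0$. Algorithm 1 uses none of $z,c_\star,\tau$.

For $u\in\mathbb D$, let $J_u=\{k:u\le\langle X_1^k\rangle<2u\}$ and $K_u=|J_u|$.

**Theorem 5.6 (Arbitrary initial states).** Let the initial states be chosen in any way that depends only on earlier episodes. With probability at least $1-2\delta$,
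$$\mathrm{Regret}(K)\le CH\sum_{u\in\mathbb D:\,K_u>0}u^mK_u\min\Big\{1,\Big(\frac{\iota\bar Nu^{d_S+2}}{K_u}\Big)^{\frac1{z+2}}\Big\}.\tag{5.4}$$

*Proof.* Work on $\mathcal E$ and the event of Lemma 5.5. Since $(d-z)/2>d/2-z$, we may assume $2\tau\le d-z$. Put
$$\chi=\min\{1/2,\ 2z+2\tau-d\}>0,\qquad\beta=(md+2m+d_S+3)/\chi .$$
Fix $u$ and $t\in(0,1]$, and write $\lambda_\rho=\max(1,\rho/u)$. Apply (5.3) with $\epsilon=u^mt$ to each $k\in J_u$. We divide the steps according to the type $(\rho,r)$ of the selected block.

*Steps with $r\le t\lambda_\rho^\beta$.* By (3.1), these satisfy $\omega_h^2\le t^2\langle X_h\rangle^{2m}(1+\langle X_h\rangle/u)^{2\beta}$. By Proposition 2.5, they contribute at most $CHu^{2m}t^2$ per episode to the expectation in (5.3).

*Steps with $r>t\lambda_\rho^\beta$.* The indicator in (5.3) forces $\mathrm{Gap}_h\le g\omega_h$, where
$$g=\min(2\Lambda\sqrt H,\ \Lambda^2\lambda_\rho^mr/t)\ge1 .$$
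We have $g^{d-z}\le CH^\tau(\lambda_\rho^mr/t)^{d-z-2\tau}$. In both cases of the definition of $\psi$, it follows that
$$\psi(r,g)\le CH^\tau\lambda_\rho^{md}\,t^{-z}(r/t)^{-\chi}.$$
Apply Lemma 5.5 and sum the geometric series in $r$. The contribution of these steps, over all $k\in J_u$, is at most
$$\sum_{\rho}\sum_{r>t\lambda_\rho^\beta}\rho^{2m}r^2\sum_k\nu_k(\rho,r,g)\le C\iota H\bar Nt^{-z}\sum_{\rho\in\mathbb D}\rho^{2m+d_S+2}\lambda_\rho^{md-\beta\chi}\le C\iota H\bar Nt^{-z}u^{2m+d_S+2}.$$

Combining the two parts, we get, simultaneously for all $t\in(0,1]$,
$$\sum_{k\in J_u}\mathrm{reg}_k\le CHu^m\big(K_ut+\iota\bar Nu^{d_S+2}t^{-z-1}\big).$$
Take $t=(\iota\bar Nu^{d_S+2}/K_u)^{1/(z+2)}$ if this is at most one. Otherwise use $\mathrm{reg}_k\le CHu^m$ from Proposition 2.5. ∎

**Theorem 5.7 (Main upper bound).** Suppose also that Assumption 2.3 holds, and let $\alpha$ be given by (1.2). With probability at least $1-5\delta$,
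$$\mathrm{Regret}(K)\le C\iota H\Big[\bar N^\alpha K^{1-\alpha}+(K/\delta)^{m/p}\Big].$$
If $\delta\le1/K$, then $\mathbb E\,\mathrm{Regret}(K)\le C\iota H\bar N^\alpha K^{1-\alpha}$.

*Proof.* Put $\varepsilon=\min(1,\iota\bar N/K)$ and $u_*=\varepsilon^{-1/(p+d_S+2)}$. For i.i.d. $\xi_k\in[0,b]$, the inequality $e^x\le1+2x$ on $[0,1]$ and Markov's inequality give, with probability at least $1-\delta$,
$$\sum_k\xi_k\le2K\,\mathbb E\xi_1+b\iota.\tag{5.5}$$

*Scales $u\ge u_*$.* With probability at least $1-\delta$, every $\langle X_1^k\rangle$ is at most $U=(KM_p/\delta)^{1/p}$. Apply (5.5) to $\langle X_1^k\rangle^m\mathbf 1\{u_*\le\langle X^k_1\rangle\le U\}$. Then
$$\sum_{u\ge u_*}u^mK_u\le2KM_pu_*^{m-p}+\iota U^m\le CK\varepsilon^\alpha+C\iota(K/\delta)^{m/p}.$$

*Scales $u<u_*$.* These exist only if $\varepsilon<1$, and then $u_*^p\le K/\iota$. Put $v_u=u^pK_u/K$. Applying (5.5) to $\langle X_1^k\rangle^p\mathbf 1\{\langle X_1^k\rangle<2u_*\}$ gives $\sum_{u<u_*}v_u\le C$. The term of index $u$ in the sum (5.4) is at most
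$$Kv_u^{\frac{z+1}{z+2}}\,\varepsilon^{\frac1{z+2}}u^{e_0},\qquad e_0=m+\frac{d_S+2-p(z+1)}{z+2}.$$
The factor $\varepsilon^{1/(z+2)}u^{e_0}$ is monotone in $u$. It equals $\varepsilon^{1/(z+2)}$ at $u=1$ and $u_*^{m-p}$ at $u=u_*$, so it is at most $\varepsilon^\alpha$. There are at most $C\iota$ such scales, and Hölder's inequality bounds their total by $CK\varepsilon^\alpha\iota^{1/3}$. Since $\varepsilon^\alpha\le\iota^{1/3}(\bar N/K)^\alpha$, the first claim follows.

*Expectation.* Each term of (5.4) is concave in $K_u$, and $\sum_uu^p\,\mathbb EK_u\le KM_p$. By Jensen's inequality, the same computation applies with $\mathbb EK_u$ in place of $K_u$, and the term $\iota U^m$ does not appear. By Proposition 2.5 and Hölder's inequality, the event on which (5.4) fails contributes at most $CHK(2\delta)^{1-m/p}\le CHK^{1-\alpha}$. ∎

**Remark 5.8 (Markov policies).** Our policies remember the scalar $s_h$, whereas those of [7] are Markov. This memory is needed only for the dependence on $H$. To remove it, drop $s$ from (3.2), set $\overline V_{H+1}=0$, and add $\kappa\sqrt H\omega(B)$ to $\overline Q_h$. Lemma 2.4 gives
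$$\mathbb E\sqrt{\Psi(x^+,y^+)}\le(1+\gamma/H)\sqrt{\Psi(x,y)}+\sqrt{\gamma/H}\,\omega(B),$$
so the same induction proves $V_h^*(y)\le\overline V_h(x)+L_h\sqrt{\Psi(x,y)}$. Then (5.2) holds with $\Lambda\sqrt H$ in place of $\Lambda$. Theorems 5.6 and 5.7 follow for Markov policies, with constants that depend on $H$.

### 5.5 Matching lower bounds

**Theorem 5.9.** Fix $p>m$, $M_p\ge2$ and $z\in[d_S,d]$. There are constants $c,\delta_0>0$ and $c_\star\ge1$ with the following property. For all $H\ge2$, all divisors $N$ of $H$, all $K\ge N$, all $\delta\le\delta_0$ and every algorithm, each statement below holds on some $(z,c_\star)$-zooming instance satisfying Assumptions 2.1–2.3.

(a) $\mathbb P\big(\mathrm{Regret}(K)\ge cHN^\alpha K^{1-\alpha}\big)>\delta_0$.

(b) $\mathbb P\big(\mathrm{Regret}(K)\ge cH(K/\delta)^{m/p}\big)>\delta$.

The proof is in Appendix D. The instances in (a) are uniformly elliptic, so with $N=H$ this lower bound also applies to the model of [7]. The same construction gives regret of order at least $HK$ when $0<p\le m$, so the condition $p>m$ cannot be weakened.

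**Remark 5.10 (Comparison with the literature).** Condition (1.1) implies $p>2(m+1)$, while $p_*\le\frac32(m+1)$. Wherever the main theorem of [7] applies, Theorem 5.7 therefore gives the exponent $(z+1)/(z+2)$. By Remark 5.4, our $z$ is at most $z_{\max,c}$, so the improvement is strict for every finite $p$. The table shows the exponents of $K$ for $d_S=d_A=m=1$ and $z=2$.

| Moments $p$ | 2 | 3 | 6 | 20 |
|---|---|---|---|---|
| Jin, Xu and Yang [7] | not covered | not covered | 59/60 | 97/120 |
| Theorems 5.7 and 5.9 | 4/5 | 3/4 | 3/4 | 3/4 |

## Appendix A. Technical details for Section 2

**Proof of Lemma 2.4.** Here constants may depend on $\ell$. Put $W=1+\|x\|^2+\|y\|^2$. Each of $b,b',S,S'$ has norm at most $C\sqrt W$.

Regard the following as quadratic polynomials in $\sqrt\Delta$:

- $1+\|x^+\|^2+\|y^+\|^2$ has constant term $W$ and coefficients bounded by $CW(1+\|G\|^2)$.
- $\|x^+-y^+\|^2$ has constant term $\|x-y\|^2$ and coefficients bounded by $C(\|x-y\|^2+w^2)(1+\|G\|^2)$.

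In the product $\Psi(x^+,y^+)$, the coefficient of $\sqrt\Delta$ is linear in $G$ and has mean zero. Since $\Delta=T/H\le T$,
$$\mathbb E\Psi(x^+,y^+)\le\Psi(x,y)+\frac CHW^m(\|x-y\|^2+w^2).$$
If $w\le\|x-y\|$, then $W^mw^2\le\Psi(x,y)$. Otherwise $\|y\|\le\|x\|+w\le2\langle x\rangle$, so $W\le5\langle x\rangle^2$. The claim follows in both cases. ∎

**Proof of Proposition 2.5.** For even integers $q$, the same expansion gives
$$\mathbb E[\langle X_{j+1}\rangle^q\mid\mathcal F_j]\le(1+C_q/H)\langle X_j\rangle^q .$$
Iterating proves the moment bound, and Jensen's inequality extends it to all $q>0$.

Let $Y$ start from $x$, use the same noise as $X$, and follow an optimal Markov policy with actions $A'_j$. Any two actions are within distance $2\bar a$, so Lemma 2.4 applies with $w=1$:
$$\mathbb E\Psi(X_{j+1},Y_{j+1})\le(1+C/H)\,\mathbb E\Psi(X_j,Y_j)+C\langle x\rangle^{2m}/H .$$
Hence $\mathbb E\Psi(X_j,Y_j)\le C\langle x\rangle^{2m}$. By (2.3) and Assumption 2.2,
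$$|\bar R_j(Y_j,A_j')-\bar R_j(X_j,A_j)|\le3L\sqrt{\Psi(X_j,Y_j)}+C\langle X_j\rangle^m .$$
The right side has mean at most $C\langle x\rangle^m$. Summing over $j$ completes the proof. ∎

## Appendix B. Technical details for Section 4

**Proof of Theorem 4.1.** On a root we have $r=\rho$, $\|\mu_h\|+\|\varsigma_h\|\le C\rho$ and $|\bar R_h|\le C\rho^{m+1}$. So the zero estimates are valid.

*Noise averages.* List the (period, block) pairs in order of first selection. There are at most $HK$ of them. Fix a position in this list, and let $(\rho,r)$ and $n$ be the type and quota of the block in that position.

Index all steps chronologically by $t$. Let $\mathbb I_t$ indicate that step $t$ is among the first $n$ selections of this pair. The indicator is known before the noise of step $t$ is drawn, and so are $\rho$ and $n$ when $\mathbb I_t=1$.

Let $\xi_t$ be one of the following $(d_S+1)^2$ scalars: the reward noise, a coordinate of $G_t$, a coordinate of $\sigma(X_t,A_t)G_t/\rho$, or an entry of $G_tG_t^\top-I$. When $\mathbb I_t=1$, its conditional moment generating function is at most $e^{C\lambda^2}$ for $|\lambda|\le1/4$.

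Take $\lambda=\pm\frac14\sqrt{\iota/n}$. Then $\exp\sum_t\mathbb I_t(\lambda\xi_t-C\lambda^2)$ has mean at most one, and $\sum_t\mathbb I_t\lambda^2\le\iota/16$. So with probability at least $1-2e^{-\iota}$,
$$\Big|\frac1n\sum_t\mathbb I_t\xi_t\Big|\le C\sqrt{\frac\iota n}=\frac{Cr}{\rho\sqrt H}.\tag{B.1}$$
By a union bound, (B.1) holds for all positions and all these scalars with probability at least $1-\delta$.

*Reward and drift.* Consider a block that is split and a point $(x,a)$ in it. Write $\mu,\sigma,\varsigma$ for the coefficients at that point. By (B.1) and the Lipschitz conditions,
$$|\hat R-\bar R_h(x,a)|\le C\rho^mr,\qquad\|\hat\mu-\mu\|\le Cr+\frac\rho{\sqrt\Delta}\cdot\frac{Cr}{\rho\sqrt H}\le Cr .$$

*Volatility.* Let $\mathbf Y$ and $\mathbf G$ have columns $y_i$ and $G_i$, and let $\Pi=I_n-\mathbf 1\mathbf 1^\top/n$. Then $\hat\varsigma=\mathfrak s(\mathbf Y\Pi/\sqrt n)$. We have
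$$\|y_i-\mu\sqrt\Delta-\sigma G_i\|\le Cr(1+\|G_i\|),$$
and (B.1) gives $\frac1n\sum_i\|G_i\|^2\le C$. Since $\Pi$ is an orthogonal projection with $\mathbf 1^\top\Pi=0$, it follows that
$$\|\mathbf Y\Pi-\sigma\mathbf G\Pi\|/\sqrt n\le Cr .$$
Put $\hat\Gamma=\mathbf G\Pi\mathbf G^\top/n$. Then $\mathfrak s(\sigma\mathbf G\Pi/\sqrt n)=\mathfrak s(\sigma\hat\Gamma^{1/2})$, and (B.1) gives $\|\hat\Gamma^{1/2}-I\|\le\|\hat\Gamma-I\|\le Cr/\rho$. Two applications of (4.2) yield
$$\|\hat\varsigma-\varsigma\|\le Cr+\sqrt2\,\|\sigma\|\,\|\hat\Gamma^{1/2}-I\|\le Cr .$$

The children have size $r/2$, so the claim holds for a sufficiently large $C_0$. No constant above depends on how blocks are selected. ∎

## Appendix C. Technical details for Section 5.3

**Proof of Lemma 5.5.** It suffices to treat $g$ rounded up to a power of two. There are at most $\Gamma=2+\log_2(2\Lambda\sqrt H)$ such values.

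Fix a period $I$. At most $Cc_\star\rho^{d_S}\psi(r,g)$ blocks of type $(\rho,r)$ can be selected at a step with $\mathrm{Gap}_h\le g\omega_h$, for the following reasons.

- If $gr\le1$, such a block meets $Z_I(gr,2\rho)$ by (3.1). A ball of radius $gr$ meets at most $Cg^d$ blocks of this type, so Definition 5.3 gives the bound.
- If $r\le1<gr$, the total number of blocks of this type is at most $4^{d_S}\rho^{d_S}r^{-d}\le4^{d_S}\rho^{d_S}r^{-z}g^{d-z}$.
- If $r>1$, the total number is at most $4^{d_S}(\rho/r)^{d_S}\le4^{d_S}\rho^{d_S}r^{-1/2}$.

Each block is selected at most $n(B)+H\le2n(B)$ times. Let $Y_k\in[0,H]$ be the count whose conditional mean is $\nu_k=\nu_k(\rho,r,g)$. Summing over the periods shows that $\sum_kY_k$ satisfies the asserted bound deterministically.

Next, $\mathbb E_ke^{-Y_k/H}\le1-\nu_k/(2H)\le e^{-\nu_k/(2H)}$. Hence, with probability at least $1-e^{-t}$,
$$\sum_k\nu_k\le2\sum_kY_k+2Ht .$$
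Take $t=\log(4\Gamma\rho^2/(r\delta))$. The failure probabilities, summed over $g$, $\rho\in\mathbb D$ and $\rho/r\in\mathbb D$, total at most $\delta$. Finally,
$$t\le C\iota\rho^{1/2}(\rho/r)^2\le C\iota\rho^{d_S+2}r^{-2}\psi(r,g),$$
so the term $2Ht$ is absorbed. ∎

## Appendix D. Technical details for Section 5.5

### D.1 Proof of Theorem 5.9(a)

We first choose a large constant $M_0\ge1$ and then a small constant $\eta\in(0,1)$. Superscript $(1)$ denotes the first coordinate, and $e_1$ the first basis vector.

**Step 1: the instances.** Let $C_p\ge1$ be the moment constant of Proposition 2.5. Put $C_1=4C_p$, $C_2=2^{p+d+2}C_1$ and $\zeta=z-d_S$. Choose $\rho\in\mathbb D$ and $1/r\in\mathbb D$ with
$$C_1K\le N\rho^{p+d_S+2}r^{-z-2}\le C_2K.\tag{D.1}$$
Since $K\ge N$, there is such a pair with $\rho=1$ and another with $r=1$.

Let $\mathcal D=[3\rho,4\rho]^{d_S}$. With probability $(5\sqrt{d_S}\rho)^{-p}$ the initial state is uniform on $\mathcal D$, and otherwise it is zero. Thus $\mathbb E\langle X_1\rangle^p\le2$.

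Cut $\mathcal D$ into open *cells* of side $r$. The *core* of a cell is the concentric cube of side $r/2$. A *site* is a pair consisting of a period and a cell. There are $P=N(\rho/r)^{d_S}$ sites. Put $n=H\rho^2r^{-2-\zeta}\ge H$. By (D.1),
$$C_1HK\rho^{-p}\le Pn\le C_2HK\rho^{-p}.\tag{D.2}$$

Let $F=2\eta r\{0,\dots,J-1\}^{d_A}$, where $J=\lceil M_0r^{-\zeta/d_A}\rceil$. Then $|F|\ge M_0r^{-\zeta}$. Also $F\subset[0,4\eta M_0r^{1-\zeta/d_A}]^{d_A}\subset\mathcal A$ for small $\eta$.

Give each site a *label* $f\in F$. For a step $h$ in the period of the site and $x$ in its cell $E$, put
$$\phi_h(x,a)=\eta\min\{\eta\operatorname{dist}(x,\partial E),\ (\eta r-\|a-f\|)_+\},$$
and put $\phi_h=0$ outside the cells. Define
$$\mu_h=\phi_he_1,\qquad\sigma_h=\eta\min(\langle x\rangle,\rho)I,\qquad\bar R_h=\eta\rho^m(x^{(1)}-\rho)_+-\eta\langle x\rangle^m\operatorname{dist}(a,F).$$
Rewards are noiseless.

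For small $\eta$, Assumptions 2.1 and 2.2 hold. For the first reward term, note that it can differ at two states only if one of them has norm at least $\rho$. Also $\sigma_h\sigma_h^\top\succeq\eta^2I$.

Only the drift depends on the labels, and $0\le\phi_h\le\eta^2r/2$. The Kullback–Leibler divergence, in either direction, between one transition and its drift-free version is therefore at most
$$\vartheta=\frac{\eta^2r^2\Delta}{8\rho^2}.$$

**Step 2: gaps.** We show by backward induction that an optimal policy plays the label inside each cell and $0\in F$ elsewhere. We also show that, for $x$ in a cell with label $f$,
$$\mathrm{Gap}_h(x,a)\ge\eta\langle x\rangle^m\operatorname{dist}(a,F)+\tfrac12(H-h)\eta\rho^mt,\qquad t:=\Delta\big(\phi_h(x,f)-\phi_h(x,a)\big)\ge0.\tag{D.3}$$
Outside the cells the transition does not depend on the action, so the gap equals the first term.

Let $X$ and $Y$ start from $x$ at step $h$ and share their noise. The process $X$ plays $a$ and then the optimal policy, whose actions lie in $F$ by induction. The process $Y$ plays $f$ and then copies the actions of $X$.

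The difference $D_j=Y_j-X_j$ starts from $D_{h+1}=te_1$. Its drift and volatility have norm at most $C\eta\|D_j\|$. The discrete Gronwall inequality gives $\mathbb E\|D_j\|^2\le Ct^2$, and hence
$$\mathbb E\|D_j-te_1\|^2\le C\eta^2t^2 .$$
The coefficients of $X$ are bounded by $C\eta\rho$. So $\mathbb E\|X_j-x\|^2\le C\eta^2\rho^2$ and $\mathbb P(X_j^{(1)}\le\rho)\le C\eta^2$. By convexity, for $j>h$,
$$(Y_j^{(1)}-\rho)_+-(X_j^{(1)}-\rho)_+\ge t\,\mathbf 1\{X_j^{(1)}>\rho\}-\|D_j-te_1\|.$$
The right side has mean at least $t/2$ when $\eta$ is small.

The expected reward of $X$ is $Q_h^*(x,a)$. By (2.2), that of $Y$ is at most $Q^*_h(x,f)$. Hence $Q_h^*(x,f)-Q_h^*(x,a)$ is at least the right side of (D.3), which closes the induction.

**Step 3: zooming.** For every $r'\in(0,1]$, the set $F$ is covered by $Cr'^{-\zeta}$ balls of radius $r'$. For $r'\le r$, this follows from $|F|\le Cr^{-\zeta}$. For $r'>r$, the cube containing $F$ needs at most $C(1+r^{d_A-\zeta}r'^{-d_A})\le Cr'^{-\zeta}$ balls.

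By Step 2, every point of $Z_I(r',\rho')$ satisfies $\operatorname{dist}(a,F)\le r'/\eta$. So all these instances are $(z,c_\star)$-zooming for a constant $c_\star$.

**Step 4: many visits occur before a site is well sampled.** Condition on the earlier episodes and on $X_1\in\mathcal D$. For any policy, any step $h$ and any Borel set $U\subset\mathcal D$, we claim that
$$\mathbb P(X_h\in U)\ge\operatorname{vol}(U)/\operatorname{vol}(\mathcal D)-C\eta.\tag{D.4}$$
Indeed:

- Since $H\vartheta\le\eta^2T$, Pinsker's inequality shows that removing the drift changes the law of the episode by at most $C\eta$ in total variation.
- The drift-free process agrees with $W_h=X_1+\eta\rho\sqrt\Delta\sum_{j<h}G_j$ unless $W^{(1)}$ falls below $\rho$. By Kolmogorov's inequality, this has probability at most $C\eta^2$.
- The variable $W_h$ has density at most $1/\operatorname{vol}(\mathcal D)$, and it lies outside $\mathcal D$ with probability at most $d_S\eta\sqrt T$.

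Applying the density bound to $\mathcal D\setminus U$ proves (D.4).

Call a site *saturated* once it has been visited at least $n$ times. By Proposition 2.5, each step lies in $\mathcal D$ with unconditional probability at most $2C_p\rho^{-p}$. By (D.2), the expected fraction of saturated sites in any period is therefore always at most
$$\frac{2C_pHK\rho^{-p}}{Pn}\le\frac12 .$$

Call a step *fresh* if $h\le H/2$ and $X_h$ lies in the core of a site that was unsaturated when the episode began. By (D.4), for small $\eta$, each step with $h\le H/2$ is fresh with probability at least $(5\sqrt{d_S}\rho)^{-p}2^{-d_S-2}$. By (D.2), for every labeling,
$$\mathbb E\,\#\{\text{fresh steps}\}\ge c_1Pn,\tag{D.5}$$
where $c_1>0$ depends on neither $M_0$ nor $\eta$. Since $n\ge H$, each fresh step is among the first $2n$ visits to its site.

**Step 5: the labels are rarely found.** Fix a site and the labels of all other sites. Let $\mathbb P_f$ be the law of the history when this site has label $f$. Let $\mathbb P_\varnothing$ be the law when its drift is removed.

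Let $U_f$ count those of the first $2n$ visits to the site at which $\|A_h-f\|<\eta r$. These balls are disjoint, so $\sum_fU_f\le2n$. Stop the history at the last of those visits, or at the end of episode $K$ if that comes first. The chain rule bounds the divergence of the stopped laws by $\mathrm{KL}(\mathbb P_\varnothing\|\mathbb P_f)\le\vartheta\,\mathbb E_\varnothing U_f$. The inequalities of Pinsker and Jensen then give
$$\frac1{|F|}\sum_f\mathbb E_fU_f\le2n\Big(\frac1{|F|}+\sqrt{\frac{\vartheta n}{|F|}}\Big)\le2n\Big(\frac1{M_0}+\sqrt{\frac T{M_0}}\Big)\le\frac{c_1n}2,\tag{D.6}$$
where the last inequality determines $M_0$.

**Step 6: conclusion.** Let $Z_k$ count the fresh steps of episode $k$ whose action is at distance at least $\eta r$ from the label. Average (D.5) and (D.6) over independent uniform labels. This produces a labeling with $\mathbb E\sum_kZ_k\ge c_1Pn/2$. Moreover, $\sum_kZ_k\le2Pn$ always holds.

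Put $\mathcal Z=\sum_k\mathbb E_kZ_k$. Conditionally on the information at the start of episode $k$, the sum $\sum_{j\ge k}\mathbb E_jZ_j$ has mean at most $2Pn$. Expanding the square gives $\mathbb E\mathcal Z^2\le4Pn\,\mathbb E\mathcal Z$. By the Paley–Zygmund inequality,
$$\mathbb P(\mathcal Z\ge c_1Pn/4)\ge c_1/32 .$$

At each step counted by $Z_k$, (D.3) holds with $t\ge\Delta\eta^2r/4$ and $H-h\ge H/2$. Its gap is thus at least $T\eta^3\rho^mr/16$. By (2.2) and (D.2), with probability at least $c_1/32$,
$$\mathrm{Regret}(K)\ge c\rho^mr\,\mathcal Z\ge cHK\rho^{m-p}r .$$
The choice $\rho=1$ in (D.1) gives $cHK(N/K)^{1/(z+2)}$. The choice $r=1$ gives $cHK(N/K)^{(p-m)/(p+d_S+2)}$. The larger of the two proves (a) for any $\delta_0<c_1/32$. ∎

### D.2 Proof of Theorem 5.9(b)

Take $\delta_0\le2^{-2-p/2}$, and choose $x_0$ with $\langle x_0\rangle=(K/(4\delta))^{1/p}$. Then $\|x_0\|\ge1$. Let $X_1=x_0$ with probability $4\delta/K$ and $X_1=0$ otherwise, so that $\mathbb E\langle X_1\rangle^p\le2$.

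Set $\mu_h=\sigma_h=0$. For a vertex $a_0$ of $\mathcal A$, consider the two noiseless rewards
$$\bar R_h^\pm(x,a)=-\eta\langle x\rangle^m\big\|a\mp\min(1,\|x\|)a_0\big\|.$$
They satisfy Assumption 2.2 for small $\eta$. The gap is $-\bar R_h^\pm$, so each near-optimal set $Z_I(r,\rho)$ lies within $r/\eta$ of a Lipschitz graph. Both instances are therefore $(d_S,C)$-zooming, and hence $(z,C)$-zooming.

Some episode starts at $x_0$ with probability at least $1-e^{-4\delta}>2\delta$. Before the first such episode, the two instances produce identical observations, so the policy used in that episode has the same law under both. By the triangle inequality, the regrets of this policy in the two instances sum to at least $2\eta\bar aH\langle x_0\rangle^m$. In one of the instances, the regret is therefore at least $\eta\bar aH\langle x_0\rangle^m$ with probability greater than $\delta$. ∎
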